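# A short proof of generalizability for quantized deep neural nets

Claude

*Autonomous unpublished manuscript*

**MSC:** 62M45, 68Q32

**Keywords:** Deep learning; Quantized neural networks; Generalizability

## Abstract

Hernandez, Taslimi, Lee, Liu, and Pardalos (2023) bound the test error of any norm-bounded deep ReLU network whose training loss is comparable to that of a random-feature initialization. This almost-algorithm-independent theorem underlies their guarantees for computable quantized solutions. Its proof uses two epsilon-nets and three concentration inequalities. This paper proves the theorem in full, with an explicit constant, from two expectation computations and one recursion over the layers. No net is built, and the only tail bound is Markov's inequality. The argument also sharpens the result: the approximation term becomes exponentially small in the number of neurons, and the estimation term loses its square root.

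## 1. Introduction

Restricting the weights of a deep learning (DL) model to a grid makes the model cheaper to store and evaluate. It also changes how the model is trained, so guarantees that follow the trajectory of gradient descent no longer apply. Hernandez et al. (2023) address this with a bound that asks only two things of the trained weights: a bounded norm, and a training loss comparable to that of a tractable initializer. That bound is their Theorem 2.20. They announce it at the head of their main results, and they deduce their Theorems 2.15 and 2.17 and Corollary 2.22 from it.

The length of its proof has two sources:

- *Obstacle 1.* The initializer must be shown to have a small loss. The original proof approximates the separating function uniformly on the sphere, using sub-exponential norms, Bernstein's inequality, a $\chi^2$ tail bound, and a net of inputs. It then expands the loss around the separating function.
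- *Obstacle 2.* A small training loss must be turned into a small test error for all admissible weights at once. The original proof truncates the loss and applies Hoeffding's inequality on a second net, this time of weights.

Each obstacle yields to an elementary property of the logistic loss $\mathscr F(z)=\ln(1+e^{-z})$. First, $\mathscr F(z)\le e^{-z}$, so the expected loss of a sum of independent neurons is bounded by a product over the *neurons*. The separating function never has to be approximated. Second, $e^{-\mathscr F(z)}$ is at most $1$, and at most $1/2$ on a mistake. The expected likelihood of a fixed network is therefore a product over the *samples*, and is at most $(1-\text{test error}/2)^n$. Integrating over the weights makes this comparison uniform.

Section 1.1 credits earlier work and Section 1.2 fixes the notation. Section 2 states the theorem and its consequence for quantization. Section 3 concludes. The Appendix contains the proofs, which invoke none of the cited results.

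### 1.1. Related works

The closest work is Hernandez et al. (2023), whose Appendix A.7 is the only proof of the theorem known to us. Liu, Ye, and Lee (2022) study a related setting, in which concave penalties induce sparsity.

One could shorten the original proof with existing tools. For Obstacle 1, Ji and Telgarsky (2020) avoid a net of inputs by controlling the margin of their random features only at the training points. For Obstacle 2, Long and Sedghi (2020) combine Lipschitz continuity in the weights with covering-number theorems, and obtain both slow and fast rates for bounded losses. A proof along those lines would still need a tail bound for the unbounded features, a union bound over the sample, a truncated loss, a covering estimate, and a deviation inequality on the cover. The proof below keeps the Lipschitz estimate and needs none of these five items.

Our ingredients have well-known antecedents.

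- Sampling neurons from an integral representation is the approach of Rahimi and Recht (2008). Schapire, Freund, Bartlett, and Lee (1998) sample voting classifiers in the same spirit. Our product over neurons is the moment computation behind Chernoff bounds, and it resembles the training-error analysis of Freund and Schapire (1997).
- Layerwise perturbation bounds appear in Neyshabur, Bhojanapalli, and Srebro (2018) and in Long and Sedghi (2020).
- Averaging a normalized likelihood over a prior and applying Markov's inequality is standard in minimum description length and PAC-Bayesian theory (Barron & Cover, 1991; Catoni, 2007). Step 3 of our proof is an elementary instance of the method behind Theorem 2.1 of Zhang (2006).
- Cao and Gu (2019) and Ji and Telgarsky (2020) bound the test error by twice a sigmoid surrogate.

The contribution here is to show that these devices, applied directly to the untruncated loss, give the whole theorem, including its coefficient $2$ on the optimization errors.

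### 1.2. Notation and network architecture

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The training pairs $(\mathbf x_i,y_i)$, $i=1,\dots,n$, with $n\ge2$, are independent copies of $(\mathbf x,y)$, where $\mathbf x\in\mathbb R^d$, $\|\mathbf x\|=1$, and $y\in\{-1,1\}$.

Fix integers $L\ge3$ and $K\ge2$, and let $\sigma(z)=\max\{z,0\}$ act coordinatewise. The network has hidden layers $\mathbf z_\ell\in\mathbb R^K$ and skip connections from the input and to the output:

$$
\begin{aligned}
\mathbf z_1&=\sigma(\mathbf W_{0,1}^\top\mathbf x+\mathbf b_1),\\
\mathbf z_\ell&=\sigma(\mathbf W_\ell^\top\mathbf z_{\ell-1}+\mathbf W_{0,\ell}^\top\mathbf x+\mathbf b_\ell),\qquad 2\le\ell\le L-1,\\
F_{NN}(\mathbf x,\mathbf W)&=\mathbf w_{0,L}^\top\mathbf x+\sum_{\ell=1}^{L-1}\mathbf w_{\ell,L}^\top\mathbf z_\ell .
\end{aligned}\tag{1.1}
$$

The vector $\mathbf W\in\mathbb R^p$ lists all weights and biases, so $p=d+(d+2)K(L-1)+K^2(L-2)$. The training loss and the expected 0–1 loss are

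$$
\mathcal L_n(\mathbf W):=\frac1n\sum_{i=1}^n\mathscr F\big(y_iF_{NN}(\mathbf x_i,\mathbf W)\big),\qquad
\operatorname{err}(\mathbf W):=\mathbb P_{(\mathbf x,y)}\big[yF_{NN}(\mathbf x,\mathbf W)<0\big].
$$

## 2. Main results

The data assumption and the initializer below are Assumption 2.7 and Algorithm 1 of Hernandez et al. (2023).

### 2.1. The data generation process

**Assumption 2.1.** There are $v>0$ and a measurable $C_g:\mathbb R^d\to[-1,1]$ such that the function

$$
g(\mathbf x):=\mathbb E_{\xi\sim N(0,I_d)}\big[C_g(\xi)\,\sigma(\xi^\top\mathbf x)\big]
$$

satisfies $y\,g(\mathbf x)\ge v$ on the support of $(\mathbf x,y)$.

### 2.2. Initialization

**Algorithm 1.** Random-feature initialization with tolerance $\varsigma\ge0$.

*Step 1.* Draw the entries of $\mathbf W_{0,1},\dots,\mathbf W_{0,L-1}$ from $N(0,1)$, independently of one another and of the data. Set every $\mathbf W_\ell$ and $\mathbf b_\ell$ to zero.

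*Step 2.* With those parameters frozen, $\mathcal L_n$ is convex in the output weights $(\mathbf w_{\ell,L})_{\ell=0}^{L-1}$. Let $\mathcal L^*$ be its infimum over them, and choose output weights with loss at most $\mathcal L^*+\varsigma$.

*Step 3.* Return the resulting vector $\mathbf W^{initial}$.

### 2.3. Almost-algorithm-independent generalizability

Part (b) below is Theorem 2.20 of Hernandez et al. (2023), with their $R_{\ell_2}$ written as $R$ and their universal constant made explicit. Part (a) is the sharper bound that the proof produces.

**Theorem 2.2.** *Let Assumption 2.1 hold, and fix $\varsigma\ge0$, $\Gamma\in\mathbb R$, and $R\ge1$. Let $\widehat{\mathbf W}$ be any random vector such that, almost surely,*

$$
\|\widehat{\mathbf W}\|\le R\qquad\text{and}\qquad
\mathcal L_n(\widehat{\mathbf W})\le\mathcal L_n(\mathbf W^{initial})+\Gamma. \tag{2.1}
$$

*Put $M:=KLv^2/12$ and $B:=p\,[\ln n+L\ln(LR)]$.*

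*(a) For each $s>0$, with probability at least $1-e^{-B}-e^{-s}$,*

$$
\operatorname{err}(\widehat{\mathbf W})\le2\varsigma+2\Gamma+2\min\{1,e^{s-M}\}+\frac{6B}{n}. \tag{2.2}
$$

*(b) With $C_1=24$, the bound*

$$
\begin{aligned}
\operatorname{err}(\widehat{\mathbf W})\le{}&2\varsigma+2\Gamma+C_1\left(\frac1n+\frac{\ln n}{n}\sqrt{\frac{d\ln(dKL)}{LKv^2}}\right)\\
&+C_1\left(\frac{d\ln(dK)\,(\ln n)^2}{LKv^2}+\sqrt{\frac{p\,[\ln n+L\ln(LR)]}{n}}\right)
\end{aligned}\tag{2.3}
$$

*holds with probability at least*

$$
1-\exp\Big(-p\ln n-\frac{pL}{C_1}\ln(LR)\Big)-2\exp\big(-d\ln(dKL/C_1)\big).
$$

**Remark 2.3.** We make two comparisons with the original analysis.

1. The Lipschitz constant in Eq. (A.45) of Hernandez et al. (2023) is $L(KR)^{cL}$. Its logarithm involves $L\ln(KR)$, whereas their theorem has $L\ln(LR)$. Estimate (A.2) below does not involve the width, and so it justifies the stated form for every $K$.

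2. Take $\Gamma=0$, $\varsigma=1/n$, and $s=\ln n$. If $KLv^2\ge24\ln n$, then (2.2) gives $\operatorname{err}(\widehat{\mathbf W})\le(4+6B)/n$ with probability at least $1-e^{-B}-1/n$. Fix $d$, $L$, and $v$, and let $R$ grow at most polynomially in $n$. The width $K=\lceil n^{1/4}\rceil$ then gives error $O(n^{-1/2}\ln n)$, in place of the rate $n^{-1/4}$ discussed in their Remark 2.24. A suitable width of order $\ln n$ gives $O(n^{-1}(\ln n)^3)$.

### 2.4. Generalizability of computable quantized solutions

For completeness, we reproduce the passage from Theorem 2.2 to quantized networks, which is due to Hernandez et al. (2023). Fix a resolution $\Delta>0$, a parameter $\varrho>0$, and a set $\mathcal Q\subseteq\{1,\dots,p\}$ of coordinates to be quantized. Define

$$
\mathcal R(\mathbf W):=\sum_{j\in\mathcal Q}P\big(\operatorname{dist}(W_j,\Delta\mathbb Z)\big),\qquad
P(t):=\int_0^t\frac{\max\{0,\Delta-\theta\}}{\varrho}\,d\theta .
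$$

Here $P$ is the minimax concave penalty with $\lambda=\Delta/\varrho$, the value used in their proofs. A point satisfies the *weak second-order necessary conditions* (wSONC) if $\partial_j^2\mathcal L_n+\partial_j^2\mathcal R$ is defined and nonnegative there for each $j\in\mathcal Q$ with $W_j\notin\Delta\mathbb Z$. Derivatives of $\mathcal L_n$ follow the convention $\sigma'(z)=\mathbb 1(z>0)$ and $\sigma''=0$.

**Corollary 2.4.** *Let Assumption 2.1 hold, let $R\ge1$, and suppose that $\partial_j^2\mathcal L_n\le\mathscr U<1/\varrho$ on $\{\|\mathbf W\|\le R\}$ for all $j$. Suppose that, almost surely, $\widetilde{\mathbf W}$ lies in this ball, satisfies the wSONC, and obeys*

$$
(\mathcal L_n+\mathcal R)(\widetilde{\mathbf W})\le(\mathcal L_n+\mathcal R)(\mathbf W^{initial}).
$$

*Then $\widetilde W_j\in\Delta\mathbb Z$ for all $j\in\mathcal Q$, almost surely. Moreover, both parts of Theorem 2.2 hold for $\widetilde{\mathbf W}$ with*

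1. *$\Gamma=0$, if $\mathcal Q$ consists of the coordinates set to zero in Step 1 of Algorithm 1;*
2. *$\Gamma=(d+1)KL\Delta^2/(2\varrho)$, if $\mathcal Q=\{1,\dots,p\}$.*

**Remark 2.5.** With $\varsigma=1/n$ and $K=\lceil n^{1/4}\rceil$, the two cases correspond to Theorems 2.15 and 2.17 of Hernandez et al. (2023). We state them in the form that the original arguments support, and do not claim the printed versions, which appear to contain misprints:

- The printed set $\mathcal Q_1$ indexes the nonzero initial weights, while the proofs use the zero ones.
- The printed quantization term has $\varrho\Delta^2$, while the proof computes $\Delta^2/\varrho$.
- The difference in the printed integrand of the penalty is reversed.
- Both printed bounds contain $\ln(d/L)$, which is negative when $L>d$.

None of these affects their Theorem 2.20, which is proved here as stated. Their separate results on global optima (Theorem 2.4) and on iteration complexity (Theorem 2.19) are not treated.

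## 3. Conclusions

The almost-algorithm-independent bound follows from two factorizations, one over neurons and one over samples, together with a perturbation estimate for the network. Keeping the logistic loss intact is what makes both factorizations available. It also shows that the rate $n^{-1/4}$ can be improved without any change to the network, the initializer, or the training procedure.

## Appendix

### A.1. Proof of Theorem 2.2

**Proof.** Step 1 bounds the initial loss. Steps 2 and 3 compare the test error with the training loss. Step 4 combines these bounds.

**Step 1 (a product over neurons).** Let $\xi_1,\dots,\xi_T$ be the columns of the Gaussian matrices in Algorithm 1, so that $T=K(L-1)\ge2KL/3$. At initialization, hidden neuron $k$ outputs $\sigma(\xi_k^\top\mathbf x)$.

Fix $(\mathbf x,y)$ in the support and put $Z_k:=y\,C_g(\xi_k)\,\sigma(\xi_k^\top\mathbf x)$. These variables are i.i.d. with mean $y\,g(\mathbf x)\ge v$. Also $|Z_1|\le\sigma(G)$, where $G:=\xi_1^\top\mathbf x$ is standard normal. In particular, $v\le1$. Let $t:=v/4$. Taylor's inequality $e^{-u}\le1-u+\frac12u^2e^{|u|}$ and the value $\mathbb E[G^2e^G]=2\sqrt e<4$ give

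$$
\mathbb E\,e^{-tZ_1}\le1-tv+2t^2=1-v^2/8 .
$$

Give neuron $k$ the output weight $t\,C_g(\xi_k)$, and set $\mathbf w_{0,L}=\mathbf 0$. This choice is feasible in Step 2 of Algorithm 1. Since $\mathscr F(z)\le e^{-z}$, its expected loss at $(\mathbf x,y)$ is

$$
\mathbb E\,\mathscr F\Big(t\sum_{k=1}^TZ_k\Big)\le\prod_{k=1}^T\mathbb E\,e^{-tZ_k}\le e^{-Tv^2/8}\le e^{-M}.
$$

The data are independent of the $\xi_k$, so averaging over the training pairs gives $\mathbb E\,\mathcal L^*\le e^{-M}$. Zero output weights show that $\mathcal L^*\le\ln2<1$ always. By Markov's inequality,

$$
\mathcal L^*\le\min\{1,e^{s-M}\}\quad\text{with probability at least }1-e^{-s}. \tag{A.1}
$$

**Step 2 (a recursion over layers).** Let $\|\mathbf W\|\le R$ and $\tau:=\|\mathbf W-\mathbf W'\|\le1$. Write $\mathbf z_L:=F_{NN}(\mathbf x,\mathbf W)$, and stack the layers as $\mathbf h_\ell:=(\mathbf x;1;\mathbf z_1;\dots;\mathbf z_\ell)$ for $0\le\ell\le L$. Primes denote the same objects for $\mathbf W'$.

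By (1.1), $\mathbf h_\ell$ is obtained from $\mathbf h_{\ell-1}$ by appending $\sigma(A_\ell\mathbf h_{\ell-1})$, with $\sigma$ omitted when $\ell=L$. The matrix $A_\ell$ consists of zeros and distinct coordinates of $\mathbf W$, in fixed positions. Hence $\|A_\ell\|\le R$, $\|A_\ell-A_\ell'\|\le\tau$, and $\|A'_\ell\|\le R+1$. Since $\sigma$ is 1-Lipschitz and $\sigma(0)=0$,

$$
\|\mathbf h_\ell\|\le(R+1)\|\mathbf h_{\ell-1}\|,\qquad
\|\mathbf h_\ell-\mathbf h'_\ell\|\le(R+2)\|\mathbf h_{\ell-1}-\mathbf h'_{\ell-1}\|+\tau\|\mathbf h_{\ell-1}\|.
$$

The quantity $\|\mathbf h_\ell-\mathbf h_\ell'\|+\tau\|\mathbf h_\ell\|$ therefore starts at $\sqrt2\,\tau$ and grows by a factor of at most $R+2\le LR$ per layer. Thus

$$
|F_{NN}(\mathbf x,\mathbf W)-F_{NN}(\mathbf x,\mathbf W')|\le\sqrt2\,(LR)^L\,\tau. \tag{A.2}
$$

**Step 3 (a product over samples).** Let $\phi(z):=e^{-\mathscr F(z)}=1/(1+e^{-z})$, and define

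$$
q(\mathbf W):=1-\mathbb E_{(\mathbf x,y)}\,\phi\big(yF_{NN}(\mathbf x,\mathbf W)\big),\qquad
H(\mathbf W):=n\,[q(\mathbf W)-\mathcal L_n(\mathbf W)].
$$

Since $\phi\le1$, and $\phi(z)\le1/2$ for $z<0$, we have $\operatorname{err}\le2q$. For fixed $\mathbf W$, independence of the samples gives

$$
\mathbb E\,e^{H(\mathbf W)}=\big[e^{q(\mathbf W)}\,(1-q(\mathbf W))\big]^n\le1 .
$$

Let $I$ be the Lebesgue average of $e^H$ over the ball of radius $LR$ about the origin of $\mathbb R^p$. Then $\mathbb E\,I\le1$ by Tonelli's theorem. By Markov's inequality, $I\le e^B$ with probability at least $1-e^{-B}$.

On this event, take any $\mathbf W$ with $\|\mathbf W\|\le R$. The ball of radius $1/(n(LR)^L)$ about $\mathbf W$ lies in the large ball and fills a fraction $(n(LR)^{L+1})^{-p}$ of its volume. Since $\mathscr F$ is 1-Lipschitz and $\phi$ is $\frac14$-Lipschitz, (A.2) shows that $H\ge H(\mathbf W)-\frac54\sqrt2\ge H(\mathbf W)-2$ on the small ball. Therefore

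$$
e^{H(\mathbf W)-2}\,\big(n(LR)^{L+1}\big)^{-p}\le I\le e^B .
$$

Taking logarithms gives $H(\mathbf W)\le2B+2+p\ln(LR)\le3B$, because $1\le p\ln(LR)\le B/3$. So, with probability at least $1-e^{-B}$,

$$
\operatorname{err}(\mathbf W)\le2\mathcal L_n(\mathbf W)+\frac{6B}n\qquad\text{for all }\|\mathbf W\|\le R. \tag{A.3}
$$

**Step 4 (conclusion).** By (2.1) and Algorithm 1, almost surely,

$$
0\le\mathcal L_n(\widehat{\mathbf W})\le\mathcal L^*+\varsigma+\Gamma. \tag{A.4}
$$

Part (a) follows from (A.1), (A.3), and (A.4).

For part (b), note that (A.4) forces $\varsigma+\Gamma\ge-\ln2$. If $B\ge n$, the right side of (2.3) is thus at least $24-2\ln2>1$, and the claim is trivial.

If $B<n$, then $B/n\le\sqrt{B/n}$ and $n>3L\ge9$. Apply part (a) with $s=d\ln(dKL)>1$. Since $ue^{-u}$ decreases on $[1,\infty)$,

$$
2\min\{1,e^{s-M}\}\le\frac{2s}{M}\le\frac{24\,d\,[\ln(dK)+\ln n]}{LKv^2}\le\frac{24\,d\ln(dK)\,(\ln n)^2}{LKv^2}.
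$$

The last inequality uses $\ln n>2$, $\ln(dK)\ge\ln2$, and $\frac14+\frac1{2\ln2}<1$. Hence (2.2) implies (2.3). Finally, $e^{-B}$ and $e^{-s}$ are at most the two respective failure terms in part (b). □

### A.2. Proof of Corollary 2.4

**Proof.** On $[0,\Delta/2]$ we have $P(t)=(2\Delta t-t^2)/(2\varrho)$. For $j\in\mathcal Q$ and $W_j\notin\Delta\mathbb Z$, it follows that $\partial_j^2\mathcal R=-1/\varrho$ wherever this derivative exists. The wSONC at such a coordinate would give $\mathscr U\ge1/\varrho$, a contradiction. So $\widetilde W_j\in\Delta\mathbb Z$ for every $j\in\mathcal Q$.

Since $\mathcal R\ge0$, we have $\mathcal L_n(\widetilde{\mathbf W})\le\mathcal L_n(\mathbf W^{initial})+\mathcal R(\mathbf W^{initial})$. A zero coordinate contributes nothing to $\mathcal R$, and any other contributes at most $\Delta^2/(2\varrho)$. In the first case, all penalized coordinates of $\mathbf W^{initial}$ are zero. In the second, at most $(d+1)K(L-1)+d\le(d+1)KL$ of them are nonzero. Thus (2.1) holds with the stated $\Gamma$, and Theorem 2.2 applies. □
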